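# A ONE-SEPARATION PROOF OF THE SUBDIFFERENTIAL FORMULA FOR CONVEX COMPOSITE FUNCTIONS ON LOCALLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Nous donnons une preuve courte des formules de Combari, Laghdir et Thibault pour la conjuguée et le sous-différentiel de $f+g\circ h$, sous leurs hypothèses de convexité, de monotonie et de qualification. Elle consiste à séparer un seul ouvert convexe de l'origine.

ABSTRACT. We give a short proof of the formulas of Combari, Laghdir and Thibault for the conjugate and the subdifferential of $f+g\circ h$ on locally convex spaces, under their convexity, monotonicity and qualification assumptions. The proof separates a single open convex set from the origin. It uses no marginal function, no continuity theorem for convex functions, and no duality or sandwich theorem.

## 1. Introduction.

Optimality conditions for convex problems rest on exact rules for the subdifferential of a sum or a composition, and these rules can fail without a qualification condition. The classical condition of Moreau and Rockafellar is a continuity assumption (see [8]). For lower semicontinuous functions on Banach spaces, Rockafellar [10], Robinson [9] and Attouch and Brézis [1] replaced it by assumptions on the difference of the domains. Azé [2] covered both kinds of assumption in normed spaces by working with sublevel sets. Combari, Laghdir and Thibault [5] then carried his idea to locally convex spaces and to functions $f+g\circ h$, where $f$ and $g$ are proper and convex, $h$ is convex with respect to a cone, and $g$ is nondecreasing above the range of $h$.

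Their condition provides interior points only relative to a subspace $Z$, which need not be closed. So the convex set that one would like to separate from the origin may have empty interior. In [5] this is overcome by restricting a marginal function to $Z$, finding a subgradient there, and extending it. The shortest route known to us goes through the later sublevel set theorem of Simons [12], which is proved by establishing a seminorm inequality and applying a sandwich theorem.

Our aim is to prove the main theorem of [5], with its hypotheses unchanged, without either detour. We add an open half-cylinder of the whole space to the cone generated by the convex set. The sum is open and convex, and one convex combination shows that it misses the origin. Separating it from the origin gives a multiplier that is already defined and continuous on the whole space. The theorem is not new, and the ingredients of the argument have antecedents in [3], [7] and [12]. The contribution is the shorter proof.

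Section 2 fixes the notation. Section 3 contains the separation argument, and Section 4 the theorem. Section 5 compares the proof with earlier ones and says what it owes to them.

## 2. Notations and definitions.

Let $X$ and $Y$ be real locally convex spaces with topological duals $X^*$ and $Y^*$. A convex cone $Y_+\subset Y$ containing $0$ is given. We write $y\le_Y u$ when $u-y\in Y_+$, and we put

$$Y_+^*:=\{y^*\in Y^*:\langle y^*,v\rangle\ge 0\ \text{ for all } v\in Y_+\},\qquad \mathbb R_+:=[0,+\infty[.$$

For $h:X\to Y\cup\{+\infty\}$, let $\operatorname{dom}h:=h^{-1}(Y)$ and $\operatorname{im}h:=h(\operatorname{dom}h)$. The mapping $h$ is *proper* if $\operatorname{dom}h\ne\emptyset$. It is *$Y_+$-convex* if its domain is convex and

$$h(tx+(1-t)x')\le_Y th(x)+(1-t)h(x')\qquad (x,x'\in\operatorname{dom}h,\ 0\le t\le1).$$

The compositions $g\circ h$ and $y^*\circ h$ take the value $+\infty$ outside $\operatorname{dom}h$, even when $y^*=0$.

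For $\varphi:X\to\mathbb R\cup\{+\infty\}$, let $\operatorname{dom}\varphi:=\{x:\varphi(x)<+\infty\}$ and $[\varphi\le\lambda]:=\{x:\varphi(x)\le\lambda\}$. Suppose that $\varphi$ is proper, that is, $\operatorname{dom}\varphi\ne\emptyset$. Its conjugate and subdifferential are

$$\varphi^*(x^*):=\sup_{x\in X}\{\langle x^*,x\rangle-\varphi(x)\},$$

$$\partial\varphi(x):=\{x^*\in X^*:\varphi(x')\ge\varphi(x)+\langle x^*,x'-x\rangle\ \text{ for all }x'\in X\}.$$

Thus $\partial\varphi$ is empty outside $\operatorname{dom}\varphi$, and we also set $\partial g(+\infty):=\emptyset$. The definitions give Fenchel's inequality:

$$\varphi^*(x^*)+\varphi(x)-\langle x^*,x\rangle\ge0,\quad\text{with equality if and only if } x^*\in\partial\varphi(x).\tag{1}$$

From now on $Y$ carries its Mackey topology, as in the qualification condition of [5]. All that matters is that this topology is locally convex and has dual $Y^*$ [11, IV.3.2].

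Our only tool is the geometric Hahn–Banach theorem [11, II.3.1], in its basic form.

**(HB)** *If $G$ is a nonempty open convex subset of a real topological vector space and $0\notin G$, then some continuous linear functional is strictly positive on $G$.*

## 3. Separation.

In the following lemma the subspace $Z$ is arbitrary, and $C$ may have empty interior.

**Lemma 1.** *Let $Z$ be a vector subspace of $Y$, and let $C\subset Z\times\mathbb R$ be a convex set with $(0,0)\notin C$. Assume that*

$$(U\cap Z)\times\,]M,+\infty[\ \subset C\tag{2}$$

*for some $M\ge0$ and some open convex neighbourhood $U$ of zero in $Y$. Then there is $y^*\in Y^*$ such that $\langle y^*,y\rangle\le r$ for all $(y,r)\in C$.*

*Proof.* Put $W:=U\times\,]M,+\infty[$ and

$$G:=W+\mathbb R_+C.$$

This set is convex, as a sum of convex sets, and open, as a union of translates of $W$. It does not contain the origin. Indeed, suppose $w+tc=0$ with $w\in W$, $t\ge0$ and $c\in C$. Then $w=-tc\in Z\times\mathbb R$, so $w\in C$ by (2). Hence $0=(w+tc)/(1+t)\in C$, a contradiction.

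By (HB), some continuous linear functional $L$ on $Y\times\mathbb R$ is strictly positive on $G$. Since $(0,M+1)\in G$, we have $L(0,1)>0$. After rescaling, $L(y,r)=r-\langle y^*,y\rangle$ with $y^*\in Y^*$. For $c\in C$ we get $M+1+tL(c)>0$ for every $t\ge0$, and therefore $L(c)\ge0$. ∎

## 4. The main result.

The data are those of [5, Section 4]. The functions $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ are proper and convex, and $h:X\to Y\cup\{+\infty\}$ is proper and $Y_+$-convex. Moreover $g$ is nondecreasing on $\operatorname{im}h+Y_+$, meaning that $g(y)\le g(u)$ whenever $y\le_Y u$ and both points lie in that set. Put

$$D:=\operatorname{dom}f\cap\operatorname{dom}h,\qquad Z:=\operatorname{Vect}[\operatorname{dom}g-h(D)-Y_+],$$

where $\operatorname{Vect}$ denotes the linear span. Let $\operatorname{int}_Z$ be the interior for the topology induced on $Z$. The qualification condition, called $(C.Q_3)$ in [5], is

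$$(C.Q)\quad\begin{cases}\text{every neighbourhood } V \text{ of zero in } X \text{ admits some }\lambda\in\mathbb R\text{ with}\\[2pt] 0\in\operatorname{int}_Z\big([g\le\lambda]-h([f\le\lambda]\cap\operatorname{dom}h\cap\lambda V)-Y_+\big).\end{cases}$$

**Theorem 1** (Combari, Laghdir and Thibault [5]). *Let $f,g,h$ be as above and assume $(C.Q)$. Then*

(a) *for every $x^*\in X^*$,*
$$(f+g\circ h)^*(x^*)=\min_{y^*\in Y_+^*}\big[g^*(y^*)+(f+y^*\circ h)^*(x^*)\big];$$

(b) *for every $x\in X$,*
$$\partial(f+g\circ h)(x)=\bigcup_{y^*\in\partial g(h(x))\cap Y_+^*}\partial(f+y^*\circ h)(x).$$

*Proof.* Write $F:=f+g\circ h$. The monotonicity of $g$ gives

$$F(x)\le f(x)+g(u)\qquad\text{whenever } x\in D \text{ and } h(x)\le_Y u.\tag{3}$$

By $(C.Q)$ there is such a pair $(x,u)$ with $u\in\operatorname{dom}g$, so $F$ is proper.

(a) Fix $x^*$ and put $\alpha:=F^*(x^*)>-\infty$. Let $\Phi(y^*)$ denote the bracket in (a). Adding the two suprema that define it, we obtain

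$$\Phi(y^*)=\sup_{x\in D,\ u\in\operatorname{dom}g}\big\{\langle x^*,x\rangle-f(x)-g(u)+\langle y^*,u-h(x)\rangle\big\}.\tag{4}$$

The pairs with $u=h(x)$ show that $\Phi\ge\alpha$. It remains to find $y^*\in Y_+^*$ with $\Phi(y^*)\le\alpha$. If $\alpha=+\infty$ then $y^*=0$ will do, so let $\alpha$ be finite.

Let $C$ be the set of all $(y,r)\in Y\times\mathbb R$ for which there exist $x\in D$ and $u\in\operatorname{dom}g$ with

$$h(x)+y\le_Y u\qquad\text{and}\qquad f(x)+g(u)-\langle x^*,x\rangle+\alpha<r.\tag{5}$$

Both inequalities are preserved under convex combinations of $(x,u,y,r)$, so $C$ is convex. The first one shows that $C\subset Z\times\mathbb R$. If $(0,0)$ were in $C$, then (3) and (5) would give $\langle x^*,x\rangle-F(x)>\alpha$, against the definition of $\alpha$.

Now apply $(C.Q)$ to $V:=\{x:|\langle x^*,x\rangle|\le1\}$. It provides $\lambda$ and an open convex neighbourhood $U$ of zero in $Y$ such that, for each $y\in U\cap Z$, some $x\in D$ and $u\in\operatorname{dom}g$ satisfy

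$$h(x)+y\le_Y u,\qquad f(x)\le\lambda,\qquad g(u)\le\lambda,\qquad|\langle x^*,x\rangle|\le|\lambda|.$$

So (2) holds with $M:=3|\lambda|+|\alpha|$. Let $y^*$ be given by Lemma 1.

For $x\in D$, $u\in\operatorname{dom}g$ and $v\in Y_+$, take $y=u-h(x)-v$ in (5) and let $r$ decrease to its lower bound. This yields

$$\langle y^*,u-h(x)-v\rangle\le f(x)+g(u)-\langle x^*,x\rangle+\alpha.\tag{6}$$

With $x$ and $u$ fixed, (6) shows that $y^*$ is bounded below on the cone $Y_+$, so $y^*\in Y_+^*$. With $v=0$, (6) and (4) give $\Phi(y^*)\le\alpha$.

(b) If $F(x)=+\infty$, then $x\notin D$ or $h(x)\notin\operatorname{dom}g$, and both sides are empty. Let $F(x)$ be finite and let $x^*\in X^*$. By (a), the quantity $F^*(x^*)+F(x)-\langle x^*,x\rangle$ is the minimum over $y^*\in Y_+^*$ of

$$\big[g^*(y^*)+g(h(x))-\langle y^*,h(x)\rangle\big]+\big[(f+y^*\circ h)^*(x^*)+(f+y^*\circ h)(x)-\langle x^*,x\rangle\big].$$

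By (1), both brackets are nonnegative, and $x^*\in\partial F(x)$ if and only if both vanish for some $y^*\in Y_+^*$. By (1) again, they vanish exactly when $y^*\in\partial g(h(x))$ and $x^*\in\partial(f+y^*\circ h)(x)$. ∎

As in [5], the rules for linear operators and for sums are special cases.

**Corollary 1.** *Let $f$ and $g$ be proper and convex, and let $A:X\to Y$ be linear and continuous. Assume $(C.Q)$ with $h=A$ and $Y_+=\{0\}$. Then, for all $x^*\in X^*$ and $x\in X$,*

$$(f+g\circ A)^*(x^*)=\min_{y^*\in Y^*}\big[g^*(y^*)+f^*(x^*-A^*y^*)\big],$$

$$\partial(f+g\circ A)(x)=\partial f(x)+A^*\partial g(Ax).$$

*Proof.* Here the monotonicity assumption is automatic and $Y_+^*=Y^*$. Adding the linear functional $A^*y^*$ to $f$ translates its conjugate and its subdifferential by $A^*y^*$, so Theorem 1 gives both formulas. ∎

The sum rule is the case $Y=X$, $A=\mathrm{Id}_X$.

## 5. Comparison with other proofs.

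*The original proof.* In [5] one introduces a perturbation function $k$ on $X\times Y\times Y$ and its marginal function $p$, which may take the value $-\infty$. The restriction of $p$ to $Z$ is bounded above near zero. One then invokes the theorem that a convex function which is finite at a point and bounded above near it has a subgradient there. That theorem rests on Hahn–Banach, and a second use of Hahn–Banach extends the subgradient to $Y$. Finally $p^*$ and $k^*$ are computed. The duality theorem obtained along the way is also the fundamental duality formula of Zălinescu [14, Theorem 2.7.1(i)].

Here Lemma 1 replaces that whole chain. Two steps come from [5]: the choice of $V$, and the splitting into two Fenchel brackets in (b). We read the splitting as an equivalence, so the inclusion that [5] quotes from earlier work needs no separate proof.

*The sublevel set theorem.* The closest earlier argument is that of Simons [12, Theorem 7]. His theorem is stated for affine maps. It yields (a) when applied to the projection $(x,u,y)\mapsto y$ and the function $f(x)+g(u)-\langle x^*,x\rangle$ on the convex set defined by the first inequality in (5). This requires essentially the verifications made in Section 4, so the comparison is between Lemma 1 and the proof of his theorem. That proof has three stages.

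1. A continuous seminorm $S$ is chosen, and an inequality $\eta S(Bz)+k(z)\ge0$ is proved by a convex combination and a passage to the limit. Here $B$ is the affine map, $k$ the normalized convex function and $\eta$ a positive constant.
2. The sandwich theorem [12, Theorem 4] is applied. Its proof builds the functional
$$T(y)=\inf_{z,\ t>0}\,[\eta S(y+tBz)+tk(z)]$$
and checks that it is finite, dominated by $\eta S$, subadditive and positively homogeneous.
3. Hahn–Banach gives a linear minorant of $T$, which is shown to be a continuous multiplier.

The convex combination $(w+tc)/(1+t)$ in Lemma 1 is the one in his first stage. We use it only to see that the origin lies outside a set which is open and convex by construction. The seminorm inequality, the sandwich theorem, and the functional $T$ with its four verifications then become unnecessary.

Simons starts from the analytic form of Hahn–Banach, but the omitted work is not hidden in (HB), whose standard derivation from that form is as follows. Take $e\in G$ and let $q$ be the gauge of $e-G$. Since $q(e)\ge1$, there is a linear $L\le q$ with $L(e)=1$. Then $L<1$ on the open neighbourhood $e-G$ of zero, so $L$ is continuous and strictly positive on $G$.

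*Geometric proofs.* Separating an epigraph-like set such as $C$ from the origin is the classical way to obtain multipliers when that set has interior points. Mordukhovich, Nam, Rector and Tran [7, Theorem 3.6(i)] produce such points by placing a half-cylinder inside the set. This is impossible when $Z\ne Y$. They treat the Attouch–Brézis case separately, for closed sets in Banach spaces, by weak\* compactness. In Lemma 1 only the trace of the half-cylinder on $Z\times\mathbb R$ has to lie in $C$. The device of adding an open set to a cone before separating is familiar from the Bauer–Namioka theorem on positive extensions ([3], [11, V.5.4]).

*Proofs from other calculus rules.* Hiriart-Urruty [6] obtains the conjugate of a composition by infimal convolution when $h$ has finitely many real components. Burke, Hoheisel and Nguyen [4] extend this method to cone-convex mappings in finite dimensions. Vielma [13], also in finite dimensions, dispenses with the cone by using perturbation duality. These arguments take a conjugate sum rule or a duality theorem as an input, and they do not cover the generality of Theorem 1.

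**Résumé substantiel en français.** Soient $X$ et $Y$ deux espaces localement convexes, $f$ et $g$ deux fonctions convexes propres, et $h$ une application propre et $Y_+$-convexe. On suppose $g$ croissante sur $\operatorname{im}h+Y_+$. Combari, Laghdir et Thibault [5] ont calculé la conjuguée et le sous-différentiel de $f+g\circ h$ sous la condition $(C.Q)$. Nous redémontrons leur résultat sous les mêmes hypothèses.

À chaque $x^*$ où la conjuguée est finie, nous associons le convexe $C\subset Z\times\mathbb R$ défini par (5), qui ne contient pas l'origine. La condition $(C.Q)$ fournit un demi-cylindre ouvert $W$ de $Y\times\mathbb R$ dont la trace sur $Z\times\mathbb R$ est contenue dans $C$. L'ouvert convexe $W+\mathbb R_+C$ évite alors l'origine. Une seule séparation donne le multiplicateur qui réalise le minimum dans (a), et la formule (b) découle du cas d'égalité dans l'inégalité de Fenchel.

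## REFERENCES

1. H. Attouch and H. Brézis, *Duality for the sum of convex functions in general Banach spaces*, Aspects of Mathematics and its Applications (J. Barroso, ed.), North-Holland, Amsterdam, 1986, pp. 125–133.
2. D. Azé, *Duality for the sum of convex functions in general normed spaces*, Arch. Math. **62** (1994), 554–561.
3. H. Bauer, *Über die Fortsetzung positiver Linearformen*, Bayer. Akad. Wiss. Math.-Nat. Kl. Sitzungsber. (1957), 177–190.
4. J.V. Burke, T. Hoheisel and Q.V. Nguyen, *A study of convex convex-composite functions via infimal convolution with applications*, arXiv:1907.08318.
5. C. Combari, M. Laghdir and L. Thibault, *On subdifferential calculus for convex functions defined on locally convex spaces*, Ann. Sci. Math. Québec **23** (1999), 23–36.
6. J.-B. Hiriart-Urruty, *A note on the Legendre–Fenchel transform of convex composite functions*, Nonsmooth Mechanics and Analysis, Springer, New York, 2006.
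7. B.S. Mordukhovich, N.M. Nam, R.B. Rector and T. Tran, *Variational geometric approach to generalized differential and conjugate calculi in convex analysis*, arXiv:1606.08749.
8. J.J. Moreau, *Fonctionnelles convexes*, Séminaire sur les équations aux dérivées partielles, Collège de France, Paris, 1966–1967.
9. S.M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. **1** (1976), 130–143.
10. R.T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, Philadelphia, 1974.
11. H.H. Schaefer, *Topological Vector Spaces*, Macmillan, New York, 1966.
12. S. Simons, *The asymmetric sandwich theorem*, arXiv:1108.5604.
13. J.P. Vielma, *Convex analysis for composite functions without K-convexity*, arXiv:2601.10843.
14. C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
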